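\documentclass[review]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\biboptions{authoryear}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\begin{frontmatter}

\title{Asymptotic optimality of the sum constraint for Bradley-Terry models with many objects}
\author{Claude}
\date{Autonomous unpublished manuscript}

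\begin{abstract}
Bradley-Terry scores are identified only after a constraint is imposed. For a fixed number of objects, Wu, Junker and Niezink showed that, among linear constraints, the sum-to-zero constraint gives the maximum likelihood estimator (MLE) the smallest total variance. We let the number of objects grow, on arbitrary connected comparison graphs, and determine the best attainable distribution of the total squared error over all estimators and all constraints. If compared scores differ by a bounded amount and the pseudoinverse of the graph Laplacian tends to zero in Frobenius norm, then the bias-reduced MLE under the sum constraint is locally optimal at every quantile. We characterize the linear constraints that share this property. For well-connected designs with $n$ objects and $V$ comparisons, the condition reads $V/n^{3/2}\to\infty$, the ordinary MLE is optimal as well, and the threshold is sharp.
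\end{abstract}

\end{frontmatter}

\section{Introduction}

In the model of \cite{bradley1952}, each of $n$ objects has a score $\beta_i^*$, comparisons are independent, and
\begin{equation}
\PP(i\text{ beats }j)=\sigma(\beta_i^*-\beta_j^*),\qquad \sigma(t)=1/(1+e^{-t}).
\end{equation}
Only differences of scores are identified, so reporting the scores requires a convention. By a \emph{constraint} we mean any measurable map $g$ that selects one representative $g(\bb)$ from each line $\bb+\mathbb{R}\one$. The linear constraint $\ba^\top\bb=0$, where $\one^\top\ba\neq0$, corresponds to $g(\bb)=A_{\ba}\bb$ with $A_{\ba}=I-\one\ba^\top/(\one^\top\ba)$. The choice $\ba=\mathbf e_i$ gives the reference constraint. The choice $\ba=\one$ gives the sum constraint, for which we write $P=A_{\one}$. Nonlinear examples are $\sum_ie^{\beta_i}=1$ and setting the median score to zero.

\cite{wu2022} proved that, for fixed $n$, the MLE under the sum constraint is asymptotically normal with the pseudoinverse of the Fisher information as its covariance. Their main theorem states that every other linear constraint gives a larger sum of estimated variances. A similar minimum-trace property is classical in geodesy \citep{meissl1962}. Their theorem leaves open what happens for other estimators, for nonlinear constraints, and for large $n$.

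For growing $n$, asymptotic normality of individual scores was proved by \cite{simons1999} for complete graphs, and by \cite{han2020} and \cite{gao2023} for Erd\H{o}s-R\'enyi graphs. On general graphs, \cite{chen2023} and \cite{yang2026} bound entrywise errors, and \cite{han2026} prove normality of a single score difference under a spectral gap condition and a balancing condition. For the total squared error, \cite{hendrickx2020} find the minimax rate on general graphs, up to constants, when each edge is compared many times. The closest result to ours is that of \citet[Proposition~4.4 and Theorem~4.7]{gao2023}: on Erd\H{o}s-R\'enyi graphs, including very sparse ones, the MLE attains the local minimax squared error up to a factor $1+o(1)$.

A factor $1+o(1)$ is too coarse to compare constraints. In a well-connected design with $V$ comparisons, the total squared error has size $n^2/V$, but its fluctuations have size only $n^{3/2}/V$. Two procedures can therefore agree to first order while their error distributions barely overlap. The usual route to a comparison of distributions is a normal approximation of the whole estimator or posterior. In general this needs a sample size of larger order than the squared dimension \citep{portnoy1988,katsevich2023,fang2024}, which would exclude even a single round robin.

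In this paper, we compare all estimators and all constraints at the scale of the fluctuations. Section~\ref{s:estimators} defines the estimators. Section~\ref{s:asymptotics} shows that, on any graph whose Laplacian pseudoinverse is small in Frobenius norm, every polynomial of degree at most two in the error of the bias-reduced MLE is distributed as if the error were Gaussian. Section~\ref{s:constraints} contains the main result, Theorem~\ref{t:main}: no estimator, under any constraint, improves on a quantile of the total squared error attained under the sum constraint throughout a neighborhood. That section also identifies the optimal linear constraints, and shows that $V/n^{3/2}\to\infty$ is the exact threshold for well-connected designs. The same exponent appears in the sufficient condition of \cite{portnoy1988} for a chi-square approximation of likelihood ratio statistics. Section~\ref{s:example} gives examples.

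\section{Existence and uniqueness of the constrained estimators}\label{s:estimators}

Number the comparisons $e=1,\dots,V$, with repeated pairs allowed. If comparison $e$ is between $i$ and $j$, put $b_e=\mathbf e_i-\mathbf e_j$, and let $Y_e$ indicate that $i$ wins. Write $\ell(\bb)$ for the log-likelihood. The Laplacian of the design, the Fisher information and its pseudoinverse are
\[
L=\sum_eb_eb_e^\top,\qquad \cI(\bb)=\sum_e\sigma'(b_e^\top\bb)\,b_eb_e^\top,\qquad \Gamma(\bb)=\cI(\bb)^\dagger .
\]
We regard these matrices as operators on $\cH=\{x\in\mathbb R^n:\one^\top x=0\}$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|_\op$ and $\|\cdot\|_F$. The following assumption is in force throughout.

\begin{assumption}\label{a:basic}
There are $n\ge2$ objects, the comparison graph is connected, and for a fixed $B$ the true scores lie in $\Theta_B=\{\bb\in\mathbb R^n:\max_e|b_e^\top\bb|\le B\}$.
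\end{assumption}

Only compared objects need to have similar scores. Limits are taken along arbitrary sequences in which $n$, the design, the scores and the constraint may all vary. The positive constants $c$ and $C$ depend only on $B$, unless stated otherwise. Our conditions involve two quantities that depend on the design alone,
\begin{equation}
\eta=\|L^\dagger\|_F,\qquad \theta=\frac{\|L^\dagger\|_\op\Tr L^\dagger}{\|L^\dagger\|_F}\ \ge\ \eta .
\end{equation}
On $\Theta_{B+1}$ we have $4L^\dagger\preceq\Gamma(\bb)\preceq CL^\dagger$, so that $\|\Gamma(\bb)\|_F\asymp\eta$. We call designs \emph{well-connected} if the nonzero eigenvalues of $L$ lie in an interval $[\lambda,\kappa\lambda]$ with $\kappa$ fixed. Since $\Tr L=2V$, such designs satisfy
\begin{equation}\label{e:well}
\theta\asymp\eta\asymp\sqrt n/\lambda\asymp n^{3/2}/V .
\end{equation}

Let $\hat\bb$ be the MLE under the sum constraint. It exists exactly when the directed graph of wins is strongly connected \citep{ford1957,wu2022}. When it does not exist, we count its error as infinite.

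We also use the bias reduction of \cite{firth1993}; see \cite{kosmidis2021} for its use with paired comparisons. Let $\tilde\bb$ maximize
\begin{equation}\label{e:firth}
\ell(\bb)+\tfrac12\log\det\cI(\bb)\quad\text{over}\quad \mathcal D=\{\bb\in\cH:\min_e\sigma'(b_e^\top\bb)\ge2\eta\},
\end{equation}
where the determinant is taken on $\cH$. This estimator does not require knowledge of $B$.

\begin{proposition}\label{p:exist}
If $\eta\le1/8$, the Hessian of the objective in \eqref{e:firth} is at most $-\cI(\bb)/2$ on $\mathcal D$, and $\tilde\bb$ exists and is unique for all data.
\end{proposition}

\begin{proof}
The set $\mathcal D$ is convex and compact and contains $0$. On it $\cI(\bb)\succeq2\eta L$, so $b_e^\top\Gamma(\bb)b_e\le1$. Let dots denote derivatives in a direction $x$. Since $|\sigma'''|\le\sigma'$, the second derivative of $\log\det\cI$ is
\[
\Tr(\Gamma\ddot\cI)-\|\Gamma^{1/2}\dot\cI\,\Gamma^{1/2}\|_F^2\le\sum_e\sigma'''(b_e^\top\bb)(b_e^\top\Gamma b_e)(b_e^\top x)^2\le x^\top\cI x .
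\]
The Hessian of $\ell$ is $-\cI$, and the claims follow.
\end{proof}

Finally, we need an auxiliary estimator. Let $\bar\sigma$ be the $C^1$ function that equals $\sigma$ on $[-B-1,B+1]$ and is affine on either side of this interval. Since $\bar\sigma'\ge c$, the equation $\sum_e\{Y_e-\bar\sigma(b_e^\top\bb)\}b_e=0$ is the stationarity condition of a strongly concave function on $\cH$. It therefore has a unique solution $\bar\bb\in\cH$. If $\bar\bb\in\Theta_{B+1}$, then $\hat\bb$ exists and equals $\bar\bb$.

\section{Asymptotic properties of the constrained estimators}\label{s:asymptotics}

We work in coordinates standardized at a base point $\bb\in\Theta_B$. Write $\Gamma=\Gamma(\bb)$ and
\[
c_e=\sigma'(b_e^\top\bb),\quad \nu_e=\sigma''(b_e^\top\bb)/c_e\in[-1,1],\quad u_e=\Gamma^{1/2}b_e,\quad R_e=|u_e|^2,\quad R_*=\max_eR_e .
\]
For real weights $a=(a_e)$, put $N(a)=\sum_ec_ea_eu_eu_e^\top$, and let $\Sigma=N(R)$. Functions of weights are applied entrywise. On $\cH$ we have $N(1)=I$. Hence $R_e\le1/c_e\le C$, $\Sigma\preceq R_*I$, and for every symmetric $K$,
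\begin{equation}\label{e:frame}
\sum_ec_e|Ku_e|^2=\|K\|_F^2,\qquad \sum_ec_e(u_e^\top Ku_e)^2\le R_*\|K\|_F^2 .
\end{equation}

We begin with three lemmas, proved in \ref{app:A} and \ref{app:B}. The first one is what allows us to treat arbitrary graphs.

\begin{lemma}\label{l:matrix}
\begin{enumerate}
\item[(a)] For all weights $a$, we have $|\sum_ec_ea_eu_e|^2\le\sum_ec_ea_e^2$ and $N(a)^2\preceq N(a^2)$. In particular, $\|N(a)\|_F^2\le\sum_ec_eR_ea_e^2$.
\item[(b)] If all $\rho_e\ge c$, then $0\preceq N(\rho)^{-1}-I+N(\rho-1)\preceq CN((\rho-1)^2)$.
\item[(c)] We have $R_*\le2\|\Gamma\|_\op\le C\eta$, $\ \sum_ec_eR_e^2\le8\Tr\Gamma$, and $\|\Sigma\|_F^2\le\sum_ec_eR_e^3\le C\eta^2$.
\end{enumerate}
\end{lemma}

Let $Z$ be standard normal on $\cH$. Call a polynomial $p(x)=x^\top Kx+2k^\top x+k_0$ on $\cH$ \emph{normalized} if $K$ is symmetric and $\|K\|_F^2+|k|^2=1$.

\begin{lemma}\label{l:gauss}
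Let $p$ be normalized.
\begin{enumerate}
\item[(a)] $\PP(|p(Z)|\le t)\le C\sqrt t$ for all $t>0$.
\item[(b)] For every $\varepsilon>0$ there is an $\varepsilon'>0$, independent of $n$ and $p$, with the following property. If a random variable $\xi$ satisfies $|\E e^{is\xi}-\E e^{isp(Z)}|\le\varepsilon'(1+|s|^3)$ for all real $s$, then $\xi$ and $p(Z)$ are within $\varepsilon$ in Kolmogorov distance.
\end{enumerate}
\end{lemma}

Since $k_0$ is arbitrary, part (a) shows that an $o_p(1)$ perturbation does not affect approximation by $p(Z)$ in Kolmogorov distance.

For the rest of this section, the base point is $\bb^*$. Define
\[
\xi_e=Y_e-\E Y_e,\qquad X=\sum_e\xi_eu_e,\qquad t_e=u_e^\top X,
\]
\[
\mu=\frac12\sum_ec_e\nu_eR_eu_e,\qquad q=\frac12\sum_ec_e\nu_et_e^2u_e-\mu .
\]
Then $\E X=\E q=0$ and $\Cov X=I$. The success probabilities are bounded away from $0$ and $1$. By hypercontractivity \citep[Chapter~10]{odonnell2014}, every polynomial $f$ of degree at most two in the $Y_e$ therefore satisfies
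\begin{equation}\label{e:hyper}
(\E f^6)^{1/6}\le C(\E f^2)^{1/2}.
\end{equation}
We use \eqref{e:hyper} and H\"older's inequality to bound moments of products.

\begin{lemma}\label{l:score}
Let $K$ be symmetric and let $p$ be normalized.
\begin{enumerate}
\item[(a)] $\Var(X^\top KX)\le C\|K\|_F^2$ and $\Cov q\preceq C\Sigma$.
\item[(b)] $\E|X^\top Kq|\le C(\sqrt\eta+\eta)\|K\|_F$.
\item[(c)] $|\E e^{isp(X)}-\E e^{isp(Z)}|\le C\sqrt\eta\,(1+|s|^3)$ for all real $s$.
\end{enumerate}
\end{lemma}

To describe the nonlinear part of the estimating equations, put
\[
\psi_e(t)=\frac{\bar\sigma(b_e^\top\bb^*+t)-\sigma(b_e^\top\bb^*)}{c_e}-t,\qquad \Psi(x)=\sum_ec_e\psi_e(u_e^\top x)u_e .
\]
By Taylor's theorem for $|t|\le1$, and because $\bar\sigma'$ is bounded, we have for all real $t$ that
\begin{equation}\label{e:psi}
|\psi_e'(t)|\le C\min(|t|,1),\qquad |\psi_e(t)-\nu_et^2/2|\le C|t|^3 .
\end{equation}

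The next theorem covers, at once, every contrast, every ellipsoid and every linear constraint.

\begin{theorem}\label{t:quadrics}
If $\eta\to0$, then
\[
\sup_p\big|\PP\{p(\tilde\bb-P\bb^*)\le0\}-\PP\{p(\Gamma^{1/2}Z)\le0\}\big|\to0,
\]
where the supremum is over all real polynomials of degree at most two.
\end{theorem}

\begin{proof}
Use the coordinates $\bb=P\bb^*+\Gamma^{1/2}h$, and let $\tilde h$ correspond to $\tilde\bb$. We first show that
\begin{equation}\label{e:expansion}
|\tilde h-(X-q)|=O_p(\eta).
\end{equation}
Put $y_e=u_e^\top q$ and $z_e=t_e-y_e$. By Lemma~\ref{l:score}(a), $\E y_e^2\le Cu_e^\top\Sigma u_e\le CR_e$. By \eqref{e:hyper} and a union bound, the event $\mathcal E=\{\max_e(|t_e|+|y_e|)\le1/2\}$ fails with probability at most $C\sum_eR_e^3\le C\eta^2$.

On $\mathcal E$, the point $h=X-q$ corresponds to scores in $\Theta_{B+1/2}$. Let $\rho_e=\sigma'(b_e^\top\bb^*+z_e)/c_e$. The gradient of the objective \eqref{e:firth} at this point is
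\[
X-h-\Psi(h)+\frac12\sum_e\sigma''(b_e^\top\bb^*+z_e)\{u_e^\top N(\rho)^{-1}u_e\}u_e=\sum_ec_e(d_e+d_e')u_e,
\]
where
\[
d_e=\tfrac12\nu_et_e^2-\psi_e(z_e),\qquad d'_e=\frac{\sigma''(b_e^\top\bb^*+z_e)}{2c_e}\,u_e^\top N(\rho)^{-1}u_e-\tfrac12\nu_eR_e .
\]
By \eqref{e:psi}, $|d_e|\le C|t_e|^3+C|y_e|(|t_e|+|y_e|)$. Since $|\rho_e-1|\le C|z_e|$, Lemma~\ref{l:matrix}(b) and the Cauchy-Schwarz inequality give
\[
|d_e'|\le CR_e|z_e|+Cu_e^\top N(|z|)u_e\le CR_e|z_e|+C\{R_e\,u_e^\top N(z^2)u_e\}^{1/2}.
\]
We have $\E N(z^2)\preceq C\Sigma$, so $\E[(d_e+d_e')^2;\mathcal E]\le C(R_e^3+R_eu_e^\top\Sigma u_e)$. By Lemma~\ref{l:matrix}(a) and (c), the squared norm of the gradient, restricted to $\mathcal E$, has mean at most
\[
C\sum_ec_eR_e^3+C\|\Sigma\|_F^2\le C\eta^2 .
\]

For small $\eta$ we have $\Theta_{B+1}\cap\cH\subset\mathcal D$. On this smaller set, the Hessian in $h$ is at most $-cI$ by Proposition~\ref{p:exist}. Hence, on $\mathcal E$, the distance from $X-q$ to the maximizer over the smaller set is at most $C$ times the norm of the gradient, which is $O_p(\eta)$. Since $|u_e|\le C$, this maximizer is an interior point with probability tending to one. It is then stationary, and it equals $\tilde h$ by concavity on $\mathcal D$. This proves \eqref{e:expansion}.

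After changing variables and rescaling, it suffices to compare $p(\tilde h)$ with $p(Z)$ for an arbitrary sequence of normalized polynomials. With $w=\tilde h-X+q$,
\[
p(\tilde h)-p(X)=-2X^\top Kq-2k^\top q+q^\top Kq+2\{K(X-q)+k\}^\top w+w^\top Kw .
\]
The first term is $O_p(\sqrt\eta)$ by Lemma~\ref{l:score}(b). For the next two, $\E(k^\top q)^2\le CR_*$ and $\E|q^\top Kq|\le C\Tr\{(K^2)^{1/2}\Sigma\}\le C\eta$. The last two terms are $O_p(\eta)$, because $\E|K(X-q)|^2\le C$. Thus $p(\tilde h)=p(X)+o_p(1)$, and Lemmas~\ref{l:score}(c) and~\ref{l:gauss} complete the proof.
\end{proof}

Without the penalty, the bias term $\mu$ remains. The next lemma, proved in \ref{app:C}, bounds its effect on the total squared error. It does not require $\eta$ to be small.

\begin{lemma}\label{l:aux}
For every design and every $z\in\cH$,
\[
\E\big|\,|\bar\bb-P\bb^*|^2-X^\top\Gamma X\big|\le C\eta(\sqrt\theta+\theta),\qquad
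\E|z^\top(\bar\bb-P\bb^*)|\le C|z|(\sqrt\eta+\sqrt{\eta\theta}).
\]
If $\theta\to0$, then $\hat\bb=\bar\bb$ with probability tending to one.
\end{lemma}

\begin{corollary}\label{c:mle}
If $\theta\to0$, the Kolmogorov distance between $|\hat\bb-P\bb^*|^2$ and $Z^\top\Gamma Z$ tends to zero.
\end{corollary}

\begin{proof}
By Lemma~\ref{l:aux}, $|\hat\bb-P\bb^*|^2=X^\top\Gamma X+o_p(\|\Gamma\|_F)$. Since $\eta\le\theta$, Lemmas~\ref{l:score}(c) and~\ref{l:gauss} apply.
\end{proof}

\section{Error of the Bradley-Terry scores under different constraints}\label{s:constraints}

We now show that the error distribution just obtained under the sum constraint cannot be improved. For a matrix $A$ that does not vanish on $\cH$, let
\[
F_{\bb,A}(t)=\PP\{|A\Gamma(\bb)^{1/2}Z|^2\le t\},\qquad F_{\bb}=F_{\bb,P}.
\]
These functions are continuous and strictly increasing on $[0,\infty)$. We judge an estimator $T$ of $g(\bb)$, possibly randomized, by $F_{\bb}(|T-g(\bb)|^2)$. This is the percentile of its total squared error in the Gaussian benchmark for the sum constraint, so smaller values are better.

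A constant estimator is unbeatable at a single point, so we compare estimators over a neighborhood, as in \cite{hajek1972}. Fix a cube
\[
\cQ=\{\bb:\max_i|\beta_i-\beta_i^0|\le r\}\subset\Theta_B .
\]
Competing estimators may depend on $\bb^0$ and $r$. Necessarily $r\le B/2$, so $\eta/r^2\to0$ implies $\eta\to0$. Let $\pi$ be the distribution on $\cQ$ with density proportional to $\prod_i\{1-(\beta_i-\beta_i^0)^2/r^2\}^{10}$.

Draw $\bb$ from $\pi$, and then draw the data from the model with scores $\bb$. Let $\PP_*$ and $\E_*$ denote conditioning on the data, on $\one^\top\bb$, and on any randomization. Put $m=\E_*\bb$. Then $m\in\cQ$ and $\bb-m\in\cH$.

The key step is to show that the posterior is close to normal on all sets defined by a quadratic inequality. This is weaker than closeness in total variation, and we prove it with a differential equation for characteristic functions, in the manner of \cite{tikhomirov1980}. We use two classical inequalities. First, if $\zeta$ is centered Gaussian and $\mathcal K$ is closed, convex and symmetric, then $\PP(\zeta+z\in\mathcal K)\le\PP(\zeta\in\mathcal K)$ for every $z$ \citep{anderson1955}. Second, a density $e^{-U}$ on a convex domain with $\nabla^2U\succeq cI$ satisfies $\Var f\le c^{-1}\E|\nabla f|^2$ \citep{brascamp1976}.

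\begin{proposition}\label{p:posterior}
Suppose that $\eta/r^2\to0$. For any sequence of matrices $A$ that do not vanish on $\cH$,
\begin{enumerate}
\item[(a)] $\sup_{z,t}\big[\PP_*(|z-A\bb|^2\le t)-F_{m,A}(t)\big]=o_p(1)$;
\item[(b)] $\sup_t|F_{\bb,A}(t)-F_{m,A}(t)|=o_p(1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $m$ as the base point and write $\bb=m+\Gamma^{1/2}h$, so that $\E_*h=0$. In this proof, $t_e=u_e^\top h$ and $\rho_e=\sigma'(b_e^\top\bb)/c_e$. Then
\begin{equation}\label{e:rho}
\rho_e\ge c,\qquad|\rho_e-1|\le C|t_e|,\qquad|\rho_e-1-\nu_et_e|\le Ct_e^2 .
\end{equation}
The conditional density of $h$ has the form $e^{-U}$ on a polytope in $\cH$. Write $\nabla U(h)=h+v(h)$. The Jacobian of $v$ is
\[
J=N(\rho-1)+J_0,\qquad J_0=\Gamma^{1/2}D\Gamma^{1/2},
\]
where $D\succeq0$ is the diagonal Hessian of the negative log prior density. Thus $\nabla^2U\succeq cI$, and
\begin{equation}\label{e:poincare}
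\Var_*f\le C\,\E_*|\nabla f|^2 .
\end{equation}
Applying \eqref{e:poincare} to the first three powers of $x^\top h$ gives $\E_*(x^\top h)^6\le C|x|^6$.

The density vanishes to order ten at each face of the cube, while $v$ and $J$ have poles of order one and two. The integrations by parts below therefore have no boundary terms. In particular $\E_*\nabla U=0$, so $\E_*v=0$.

Put $\Delta=(\E_*\|J_0\|_F^4)^{1/4}$. Since $\Gamma\preceq CL^\dagger$,
\[
\|J_0\|_F^2=\|D^{1/2}\Gamma D^{1/2}\|_F^2\le C\sum_{i,j}(L^\dagger_{ij})^2D_{ii}D_{jj}.
\]
Under $\pi$ we have $\E D_{ii}^4\le Cr^{-8}$. Hence $\E\Delta^4\le C(\eta/r^2)^4$, and $\epsilon:=\sqrt\eta+\Delta=o_p(1)$. We work on the event $\epsilon\le1$.

We claim that, for every symmetric $K$ and every $k$ with $\|K\|_F\le1$ and $|k|\le2$,
\begin{equation}\label{e:stein}
\E_*|v^\top(Kh+k)|\le C\epsilon .
\end{equation}
By Lemma~\ref{l:matrix}(a) and \eqref{e:rho}, $\E_*J^2\preceq C\Sigma+2\E_*J_0^2$. By \eqref{e:poincare}, $\Cov_*v\preceq C\E_*J^2$. So $\|\Cov_*v\|_F\le C\epsilon^2$, which gives
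\[
\E_*(k^\top v)^2+\E_*|Kv|^2+|\E_*v^\top Kv|\le C\epsilon^2 .
\]
Because $\E_*t_e=0$, we have $|\E_*\rho_e-1|\le CR_e$. Lemma~\ref{l:matrix} then gives $\|\E_*J\|_F\le C\eta+\Delta$. Substituting $h=\nabla U-v$ and integrating by parts,
\[
|\E_*v^\top Kh|=|\Tr(K\E_*J)-\E_*v^\top Kv|\le C\epsilon .
\]
The gradient of $v^\top Kh$ is $Kv+JKh$, and $\E_*|Kh|^4\le C$ by Minkowski's inequality. By \eqref{e:poincare}, Lemma~\ref{l:matrix}(a) and \eqref{e:frame},
\begin{align*}
\Var_*(v^\top Kh)&\le C\epsilon^2+C\sum_ec_e\E_*[t_e^2(u_e^\top Kh)^2]+C\E_*[\|J_0\|_F^2|Kh|^2]\\
&\le C\epsilon^2+CR_*+C\Delta^2\le C\epsilon^2 .
\end{align*}
This proves \eqref{e:stein}.

Now let $p(x)=x^\top Kx+2k^\top x$ be normalized. For real $s$, put
\[
M=(I-2isK)^{-1},\quad K_s=MK,\quad k_s=M(I+M)k,\quad a(s)=\Tr K_s+2is\,k^\top k_s .
\]
Since $\|M\|_\op\le1$, we have $\|K_s\|_F\le1$ and $|k_s|\le2$. Using $2isK_s=M-I$, one checks that the vector field $\phi(x)=(K_sx+k_s)e^{isp(x)}$ satisfies
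\[
x^\top\phi(x)-\operatorname{div}\phi(x)=\{p(x)-a(s)\}e^{isp(x)}.
\]
Let $\chi(s)=\E_*e^{isp(h)}$ and $\chi_0(s)=\E e^{isp(Z)}$. Integration by parts gives
\[
\chi'=ia\chi-i\,\E_*[v^\top\phi(h)],\qquad\chi_0'=ia\chi_0 .
\]
By \eqref{e:stein}, applied to the real and imaginary parts of $(K_s,k_s)$, we have $|\E_*v^\top\phi(h)|\le C\epsilon$. In an eigenbasis of $K$, with eigenvalues $\omega_j$,
\[
|\chi_0(s)|=\prod_j(1+4s^2\omega_j^2)^{-1/4}\exp\Big(-\frac{2s^2k_j^2}{1+4s^2\omega_j^2}\Big),
\]
which is positive and nonincreasing in $|s|$. Integrating $(\chi/\chi_0)'$ from $0$ to $s$ therefore yields $|\chi(s)-\chi_0(s)|\le C\epsilon|s|$.

The variable $\epsilon$ does not depend on $p$. By Lemma~\ref{l:gauss}(b), uniformly in $z$ and $t$,
\[
\PP_*(|z-A\bb|^2\le t)=\PP_*(|z-Am-A\Gamma^{1/2}Z|^2\le t)+o_p(1),
\]
with $Z$ independent of everything else. Anderson's inequality now gives (a).

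For (b), let $K$ be $\Gamma^{1/2}A^\top A\Gamma^{1/2}$ divided by its Frobenius norm. We have $\Gamma(\bb)=\Gamma^{1/2}N(\rho)^{-1}\Gamma^{1/2}$. Up to this common scaling, $F_{m,A}$ and $F_{\bb,A}$ are therefore the distribution functions of $Z^\top KZ$ and $Z^\top(K+G)Z$, where
\[
G=K^{1/2}\{N(\rho)^{-1}-I\}K^{1/2}.
\]
First, $\|G\|_F\le\|N(\rho)^{-1}-I\|_\op\le C\max_e|t_e|=o_p(1)$, because $\sum_e\E_*t_e^6\le C\eta^2$. Second, by Lemma~\ref{l:matrix}(b) and \eqref{e:rho},
\[
|\Tr G|\le\Big|\sum_ec_e\nu_e(u_e^\top Ku_e)t_e\Big|+C\Tr\{KN(t^2)\}.
\]
By Lemma~\ref{l:matrix}(a) and \eqref{e:frame}, the conditional mean of the right side is at most $C\sqrt{R_*}+C\|\Sigma\|_F\le C\sqrt\eta$. So the mean and variance of $Z^\top GZ$ over $Z$ are both $o_p(1)$, and Lemma~\ref{l:gauss}(a) gives (b).
\end{proof}

We can now state the main result.

\begin{theorem}\label{t:main}
Suppose that $\eta/r^2\to0$; for instance, $\eta\to0$ and $r$ is fixed. Let $0<\tau<1$.
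\begin{enumerate}
\item[(a)] Under the sum constraint,
\[
\sup_{\bb\in\Theta_B}\Big|\PP_{\bb}\big\{F_{\bb}(|\tilde\bb-P\bb|^2)\le\tau\big\}-\tau\Big|\to0 .
\]
The same holds for the ordinary MLE $\hat\bb$ if $\theta\to0$, which is automatic for well-connected designs.
\item[(b)] For every sequence of constraints $g$ and estimators $T$,
\[
\limsup\int\PP_{\bb}\big\{F_{\bb}(|T-g(\bb)|^2)\le\tau\big\}\,\pi(d\bb)\le\tau .
\]
In particular, the same bound holds for the infimum over $\bb\in\cQ$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{t:quadrics} and Corollary~\ref{c:mle} hold along every sequence of scores in $\Theta_B$, which gives (a).

For (b), note that $Pg(\bb)=P\bb$. Hence $|T-g(\bb)|^2\ge\Lambda:=|PT-P\bb|^2$. Let $0<\varepsilon<1-\tau$. Applying parts (b) and (a) of Proposition~\ref{p:posterior} in turn, with $A=P$ and $z=PT$, we find under the joint law that
\[
\PP\{F_{\bb}(\Lambda)\le\tau\}\le\E\,\PP_*\{\Lambda\le F_m^{-1}(\tau+\varepsilon)\}+o(1)\le\tau+\varepsilon+o(1).
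\]
Now let $\varepsilon\to0$.
\end{proof}

Call a sequence of constraints \emph{optimal} if some sequence of estimators attains this bound, that is, if
\begin{equation}\label{e:optimal}
\liminf\ \inf_{\bb\in\cQ}\PP_{\bb}\big\{F_{\bb}(|T-g(\bb)|^2)\le\tau\big\}\ge\tau\qquad\text{for all }\tau\in(0,1).
\end{equation}
The sum constraint is optimal by Theorem~\ref{t:main}(a). To treat other linear constraints, observe that
\begin{equation}\label{e:pyth}
|A_{\ba}\zeta|^2=|\zeta|^2+n\,\frac{(\ba^\top\zeta)^2}{(\one^\top\ba)^2}\qquad\text{for }\zeta\in\cH .
\end{equation}
Taking expectations with $\zeta=\Gamma^{1/2}Z$ gives the variance comparison of \cite{wu2022}. The next theorem says exactly how much excess variance can be tolerated.

\begin{theorem}\label{t:linear}
Suppose that $\eta/r^2\to0$. The linear constraints $\ba^\top\bb=0$ are optimal if and only if
\begin{equation}\label{e:excess}
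x_{\ba}:=\frac{n\,\ba^\top L^\dagger\ba}{(\one^\top\ba)^2\,\|L^\dagger\|_F}\to0 .
\end{equation}
\end{theorem}

\begin{proof}
At any base point in $\Theta_B$, take $\zeta=\Gamma^{1/2}Z$ and write the right side of \eqref{e:pyth} as $S+W^2$. Here $S=|\zeta|^2$ has variance of order $\eta^2$, and $W$ is centered normal with variance of order $x_{\ba}\eta$. If $x_{\ba}\to0$, then $W^2=o_p(\eta)$. In that case $T=A_{\ba}\tilde\bb$ satisfies \eqref{e:optimal}, by Theorem~\ref{t:quadrics} and Lemma~\ref{l:gauss}(a).

Conversely, pass to a subsequence along which $x_{\ba}$ is bounded away from zero. There are then a fixed $s>0$ and a fixed integer $j$ with the following property. At every base point, with probability at least $1/2$, we have $W^2\ge s\eta$ and $S$ lies in one of $j$ adjacent intervals of length $s\eta$ around its mean.

Let $(S',W')$ be an independent copy of $(S,W)$. By the Cauchy-Schwarz inequality, with probability at least $1/(4j)$ both copies have this property and $S,S'$ lie in the same interval. By symmetry, $S<S'$ on half of that event. Hence
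\[
\PP(S'\le S+W^2)\ge\frac12+\frac1{8j}.
\]
Apply this at the base point $m$. For any estimator $T$, put $\Lambda=|T-A_{\ba}\bb|^2$. By Proposition~\ref{p:posterior}(a),
\[
\E_*F_m(\Lambda)\ge\int\{1-F_{m,A_{\ba}}(t)\}\,dF_m(t)-o_p(1)\ge\frac12+\frac1{8j}-o_p(1).
\]
Proposition~\ref{p:posterior}(b) now gives $\liminf\E F_{\bb}(\Lambda)>1/2$. But \eqref{e:optimal} and Fatou's lemma would give $\limsup\E F_{\bb}(\Lambda)\le1/2$.
\end{proof}

Finally, we show that the condition $\eta\to0$ cannot be weakened for well-connected designs. Without it, shrinkage in the spirit of \cite{james1961} moves almost the whole error distribution below any prescribed quantile of the benchmark.

\begin{theorem}\label{t:sharp}
Given $B$, $\kappa$, $\eta_0>0$ and $\varepsilon\in(0,1)$, there is an $r_0>0$ with the following property. For every design with $\eta\ge\eta_0$ whose nonzero Laplacian eigenvalues lie in an interval $[\lambda,\kappa\lambda]$, and every cube $\cQ\subset\Theta_B$ with $r\le r_0$, some estimator $T$ satisfies
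\[
\inf_{\bb\in\cQ}\PP_{\bb}\big\{F_{\bb}(|T-P\bb|^2)\le\varepsilon\big\}\ge1-\varepsilon .
\]
Consequently, for well-connected designs, the bound in Theorem~\ref{t:main}(b) holds for all cubes of every fixed radius if and only if $V/n^{3/2}\to\infty$.
\end{theorem}

\begin{proof}
Here the constants may also depend on $\kappa$ and $\eta_0$, but not on a large number $M$ to be chosen. Assume that $r\le1/M$. Fix $\bb\in\cQ$ as the true scores and the base point, and put $z=P(\bb^0-\bb)$. Then $|z|\le r\sqrt n$.

Suppose first that $\lambda>M$. Let $a=M/\lambda$ and $T=(1-a)\bar\bb+aP\bb^0$. With $y=\bar\bb-P\bb$,
\[
|T-P\bb|^2=|(1-a)y+az|^2\le(1-a)\Tr\Gamma+\big||y|^2-\Tr\Gamma\big|+2a|z^\top y|+a^2|z|^2 .
\]
By \eqref{e:well}, we have $a\Tr\Gamma\ge cM\eta^2$, $a|z|\le C\eta$ and $\theta\le C\eta$. Since $\eta\ge\eta_0$, Lemmas~\ref{l:aux} and~\ref{l:score}(a) show that the last three terms have total mean at most $C\eta^2$. By Markov's inequality,
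\[
|T-P\bb|^2\le\Tr\Gamma-cM\eta^2/2
\]
with probability at least $1-C/M$. By Chebyshev's inequality, $F_{\bb}(\Tr\Gamma-cM\eta^2/2)\le C/M^2$. Fix $M$ so large that $C/M$ and $C/M^2$ are at most $\varepsilon$.

If $\lambda\le M$, take $T=P\bb^0$. Since $\Gamma\succeq4P/(\kappa M)$,
\[
F_{\bb}(|z|^2)\le\PP(\chi^2_{n-1}\le\kappa Mnr^2/4).
\]
For small $r$, this is at most $\varepsilon$ for all $n\ge2$. The last assertion follows from \eqref{e:well} and Theorem~\ref{t:main}.
\end{proof}

\section{Examples: round robins and a common opponent}\label{s:example}

Suppose that every pair is compared $k$ times. Then $L^\dagger=P/(kn)$ and $\theta=\eta=\sqrt{n-1}/(kn)$. As $n\to\infty$, the ordinary MLE under the sum constraint is therefore optimal at every quantile, even for $k=1$.

Now let the scores of a baseline group of $s$ objects sum to zero. Then
\[
x_{\ba}=\frac{n/s-1}{\sqrt{n-1}},
\]
so as $n\to\infty$ this constraint is optimal exactly when $s/\sqrt n\to\infty$. By contrast, \eqref{e:pyth} shows that its total asymptotic variance is within a factor $1+O(1/s)$ of the minimum. A first-order analysis would thus accept any growing baseline group. Theorem~\ref{t:linear} shows that groups of size $O(\sqrt n)$ cause a loss that no estimator can repair.

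Suppose instead that object $1$ is compared $k$ times with each other object, and that there are no further comparisons. The nonzero eigenvalues of $L$ are $k$, with multiplicity $n-2$, and $kn$. So $\theta\asymp\eta\asymp\sqrt n/k$. Since $L^\dagger_{11}=(n-1)/(kn^2)$, the reference constraint $\beta_1=0$ has $x_{\ba}\asymp n^{-1/2}$. It is optimal when $n\to\infty$ and $k/\sqrt n\to\infty$. Any other reference object has $x_{\ba}\asymp\sqrt n$ and is not optimal.

Finally, consider the setting of \cite{wu2022}, conditionally on the design. There $n$ is fixed and $L/V$ converges to a limiting Laplacian, which we take to be connected. Thus $\theta\to0$, and for fixed $\ba$ condition \eqref{e:excess} holds only when $\ba$ is a multiple of $\one$. The sum constraint is again the unique optimal linear constraint, now with all estimators allowed.

\section{Discussion}

We have extended the optimality of the sum constraint from linear constraints to all constraints, from the MLE to all estimators, from the total variance to every quantile of the total squared error, and from a fixed number of objects to any sequence of designs with $\|L^\dagger\|_F\to0$. With many objects, other linear constraints can be equally good. Criterion \eqref{e:excess} identifies them, and it can be evaluated before any outcomes are observed.

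The results have three limitations. First, score differences between compared objects must be bounded. Second, for the ordinary MLE we need $\theta\to0$, which is stronger than $\eta\to0$ on some graphs, and we have not shown that it is necessary. Third, we proved that $\eta\to0$ is necessary only for well-connected designs. Below the threshold $n^{3/2}$, first-order optimality can still hold, as \cite{gao2023} showed for Erd\H{o}s-R\'enyi graphs. By Theorem~\ref{t:sharp}, however, the Gaussian benchmark is then no longer a bound at the level of quantiles.

\appendix

\section{Proofs of Lemmas \ref{l:matrix} and \ref{l:gauss}}\label{app:A}

\begin{proof}[Proof of Lemma~\ref{l:matrix}]
For a unit vector $x\in\cH$, we have $\sum_ec_e(u_e^\top x)^2=1$. The Cauchy-Schwarz inequality gives $(\sum_ec_ea_eu_e^\top x)^2\le\sum_ec_ea_e^2$, which is the first claim in (a). Applying it to the weights $a_eu_e^\top x$ gives $|N(a)x|^2\le x^\top N(a^2)x$. Taking traces gives the last claim in (a).

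The matrix in (b) equals $N(\rho-1)N(\rho)^{-1}N(\rho-1)$, and $N(\rho)\succeq cI$. So (b) follows from (a).

The first claim in (c) holds because $|b_e|^2=2$. Next, the vector $x=\Gamma\mathbf e_i$ satisfies $(\cI x)_j=-1/n<0$ for $j\ne i$. At a largest coordinate of $x$, the entry of $\cI x$ is nonnegative. Hence $\Gamma_{ii}\ge\Gamma_{ij}$ for all $j$.

Assign each comparison $e$ between $i$ and $j$ to an endpoint $i$ with $\Gamma_{ii}\ge\Gamma_{jj}$. Then
\[
R_e=\Gamma_{ii}+\Gamma_{jj}-2\Gamma_{ij}\le2(\Gamma_{ii}-\Gamma_{ij}),\qquad R_e\le4\Gamma_{ii}.
\]
The nonnegative terms $c_e(\Gamma_{ii}-\Gamma_{ij})$, summed over all comparisons involving $i$, add up to $(\cI\Gamma)_{ii}\le1$. So the sum of $c_eR_e$ over the comparisons assigned to $i$ is at most $2$. Therefore
\[
\sum_ec_eR_e^2\le8\sum_i\Gamma_{ii},\qquad\sum_ec_eR_e^3\le32\sum_i\Gamma_{ii}^2\le C\eta^2 .
\]
The bound on $\|\Sigma\|_F$ follows from (a).
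\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:gauss}]
\cite{carbery2001} proved that every nonzero polynomial of degree at most two satisfies $\PP\{|p(Z)|\le t(\E p(Z)^2)^{1/2}\}\le C\sqrt t$, with an absolute constant. For normalized $p$ we have $\Var p(Z)=2\|K\|_F^2+4|k|^2\in[2,4]$, which gives (a).

If (b) failed, there would be a sequence of counterexamples with $\varepsilon'\to0$. Subtract $\E p(Z)$ from both variables. The laws of the centered $p(Z)$ are tight, so they converge along a subsequence. The limit has a continuous distribution function, by (a). By L\'evy's continuity theorem, the shifted $\xi$ has the same limit. Weak convergence to a continuous distribution function is uniform, which is a contradiction.
\end{proof}

\section{Proof of Lemma \ref{l:score}}\label{app:B}

\begin{proof}
(a) The variables $\xi_e\xi_f$, for $e<f$, and $\xi_e^2-c_e$ are bounded and uncorrelated. Hence $\Var(X^\top KX)\le C\sum_{e,f}(u_e^\top Ku_f)^2\le C\|K\|_F^2$. For $x\in\cH$, the variable $x^\top q$ is the centered version of $X^\top N(a)X$ with $a_e=\nu_eu_e^\top x/2$. By Lemma~\ref{l:matrix}(a), its variance is at most $Cx^\top\Sigma x$.

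(b) Assume that $\|K\|_F=1$. Define the symmetric trilinear form
\[
\Omega(x,y,z)=\sum_ec_e\nu_e(u_e^\top x)(u_e^\top y)(u_e^\top z).
\]
Then $X^\top Kq=\varphi(X)$, where $\varphi(x)=\Omega(x,x,Kx)/2-x^\top K\mu$. We have $|\E\xi_f^3|\le c_f$ and $(u_e^\top u_f)^4\le R_eR_f(u_e^\top u_f)^2$. By the Cauchy-Schwarz inequality,
\[
|\E\varphi(X)|\le\sum_{e,f}c_ec_f(u_e^\top u_f)^2|u_e^\top Ku_f|\le\|\Sigma\|_F\|K\|_F\le C\eta .
\]

Resampling $Y_f$ changes $X$ by $0$ or by $x=\pm u_f$, and
\[
\varphi(X+x)-\varphi(X)=x^\top Kq+\Omega(x,X,KX)+\Omega(x,X,Kx)+\tfrac12\Omega(x,x,Kx)+\tfrac12\Omega(x,x,KX).
\]
We square each of these five terms, multiply by $c_f$, sum over $f$ and take expectations.
\begin{itemize}
\item The first term gives $\E|Kq|^2\le CR_*$, by (a).
\item By Lemma~\ref{l:matrix}(a) and \eqref{e:frame}, the second gives at most $\sum_ec_e\E[t_e^2(u_e^\top KX)^2]\le CR_*$.
\item By Lemma~\ref{l:matrix}(a), the linear form $\Omega(u_f,\cdot,Ku_f)$ has norm at most $R_*|Ku_f|$. So the third and fourth terms give at most $R_*^2$ and $R_*^3$.
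\item For fixed $y$, the matrix of $\Omega(\cdot,\cdot,y)$ has squared Frobenius norm at most $R_*|y|^2$. By \eqref{e:frame}, the fifth term gives at most $R_*^2\E|KX|^2=R_*^2$.
\end{itemize}
Since $c_f\ge c$ and $R_*\le C$, the Efron-Stein inequality yields $\Var\varphi(X)\le CR_*\le C\eta$. This proves (b).

(c) We use Lindeberg's replacement method, as is standard for polynomials \citep{rotar1979}. Replace the $\xi_e$ one at a time by independent $\mathcal N(0,c_e)$ variables. This turns $X$ into a standard normal vector. At step $e$, let $W$ be the sum of all the other terms, so that $\E W=0$ and $\Cov W\preceq I$. For real $x$,
\[
p(W+xu_e)=p(W)+2xH+x^2u_e^\top Ku_e,\qquad H=u_e^\top(KW+k).
\]
Put $a_e=|Ku_e|+|k^\top u_e|\le2\sqrt{R_*}$. Then $\E|H|^3\le Ca_e^3$, $|u_e^\top Ku_e|\le\sqrt{R_*}\,a_e$ and $\sum_ea_e^2\le C$. The third derivative of $e^{isp(W+xu_e)}$ in $x$ is bounded in modulus by
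\[
C|s|^3(|H|+|x|a_e)^3+Cs^2(|H|+|x|a_e)\sqrt{R_*}\,a_e .
\]
The two variables being exchanged are independent of $W$ and have the same first two moments. By Taylor's theorem, step $e$ changes the characteristic function by at most $C(s^2+|s|^3)\sqrt{R_*}\,a_e^2$. Summing over $e$ gives (c).
\end{proof}

\section{Proof of Lemma \ref{l:aux}}\label{app:C}

\begin{proof}
Put $\gamma=\|\Gamma\|_\op$ and $\delta=\sum_ec_eR_e^2$. By Lemma~\ref{l:matrix}(c), $\gamma\le C\eta$ and $\gamma\delta\le C\eta\theta$.

Write $\bar\bb=P\bb^*+\Gamma^{1/2}h$ and $w=h-X$. The estimating equation reads $h+\Psi(h)=X$. The Jacobian of $x\mapsto x+\Psi(x)$ is at least $cI$ everywhere, so $|w|\le C|\Psi(X)|$. By \eqref{e:psi} and Lemma~\ref{l:matrix}(a),
\[
\E|w|^2\le C\sum_ec_e\E t_e^4\le C\delta .
\]
Hence $\E|z^\top\Gamma^{1/2}(X+w)|\le|z|\sqrt\gamma\,(1+C\sqrt\delta)$, which gives the second bound of the lemma.

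Since $w=-\Psi(h)$,
\[
h^\top\Gamma h-X^\top\Gamma X=w^\top\Gamma w-2X^\top\Gamma\Psi(X)-2X^\top\Gamma\{\Psi(h)-\Psi(X)\}.
\]
The first term has mean at most $C\gamma\delta$. Put $s_e=u_e^\top\Gamma X/\gamma$, so that $\E s_e^2\le R_e$. By \eqref{e:psi} and Lemma~\ref{l:score}(b),
\begin{align*}
\E|X^\top\Gamma\Psi(X)|&\le\E|X^\top\Gamma q|+\E|X^\top\Gamma\mu|+C\gamma\sum_ec_e\E[|s_e||t_e|^3]\\
&\le C\eta(\sqrt\eta+\eta)+\gamma\sqrt\delta+C\gamma\delta,
\end{align*}
where we used $|\mu|^2\le\delta$. For the last term, put $w_e=u_e^\top w$. By \eqref{e:psi} and the inequality $|s_e|\le1+s_e^2$,
\begin{align*}
|X^\top\Gamma\{\Psi(h)-\Psi(X)\}|&\le C\gamma\sum_ec_e|s_e||w_e|\{|t_e|+\min(|w_e|,1)\}\\
&\le C\gamma\sum_ec_e(w_e^2+s_e^2t_e^2+s_e^4).
\end{align*}
Since $\sum_ec_ew_e^2=|w|^2$, this has mean at most $C\gamma\delta$. Collecting terms and using $\eta\le\theta$ gives the first bound.

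Finally, suppose that $\theta\to0$. Then $\E\max_et_e^6\le C\eta^2\to0$, and $\E\max_ew_e^2\le R_*\E|w|^2\le C\gamma\delta\to0$. So $\bar\bb\in\Theta_{B+1}$ with probability tending to one, and on that event $\hat\bb=\bar\bb$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Anderson(1955)]{anderson1955} Anderson, T.W., 1955. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. Proc. Amer. Math. Soc. 6, 170--176.

\bibitem[Bradley and Terry(1952)]{bradley1952} Bradley, R.A., Terry, M.E., 1952. Rank analysis of incomplete block designs: I. The method of paired comparisons. Biometrika 39, 324--345.

\bibitem[Brascamp and Lieb(1976)]{brascamp1976} Brascamp, H.J., Lieb, E.H., 1976. On extensions of the Brunn-Minkowski and Pr\'ekopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. J. Funct. Anal. 22, 366--389.

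\bibitem[Carbery and Wright(2001)]{carbery2001} Carbery, A., Wright, J., 2001. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. Math. Res. Lett. 8, 233--248.

\bibitem[Chen(2023)]{chen2023} Chen, Y., 2023. Ranking from pairwise comparisons in general graphs and graphs with locality. arXiv:2304.06821.

\bibitem[Fang and Koike(2024)]{fang2024} Fang, X., Koike, Y., 2024. Large-dimensional central limit theorem with fourth-moment error bounds on convex sets and balls. Ann. Appl. Probab. 34. arXiv:2009.00339.

\bibitem[Firth(1993)]{firth1993} Firth, D., 1993. Bias reduction of maximum likelihood estimates. Biometrika 80, 27--38.

\bibitem[Ford(1957)]{ford1957} Ford, L.R., 1957. Solution of a ranking problem from binary comparisons. Amer. Math. Monthly 64, 28--33.

\bibitem[Gao et al.(2023)]{gao2023} Gao, C., Shen, Y., Zhang, A.Y., 2023. Uncertainty quantification in the Bradley-Terry-Luce model. Inf. Inference 12. arXiv:2110.03874.

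\bibitem[H\'ajek(1972)]{hajek1972} H\'ajek, J., 1972. Local asymptotic minimax and admissibility in estimation. Proc. Sixth Berkeley Symp. Math. Statist. Probab. 1, 175--194.

\bibitem[Han et al.(2026)]{han2026} Han, R., Luo, Y., Xu, Y., 2026. Bradley-Terry model under general comparison graphs. arXiv:2610.06237.

\bibitem[Han et al.(2020)]{han2020} Han, R., Ye, R., Tan, C., Chen, K., 2020. Asymptotic theory of sparse Bradley-Terry model. Ann. Appl. Probab. 30, 2491--2515.

\bibitem[Hendrickx et al.(2020)]{hendrickx2020} Hendrickx, J., Olshevsky, A., Saligrama, V., 2020. Minimax rate for learning from pairwise comparisons in the BTL model. Proc. 37th International Conference on Machine Learning.

\bibitem[James and Stein(1961)]{james1961} James, W., Stein, C., 1961. Estimation with quadratic loss. Proc. Fourth Berkeley Symp. Math. Statist. Probab. 1, 361--379.

\bibitem[Katsevich(2023)]{katsevich2023} Katsevich, A., 2023. Improved dimension dependence in the Bernstein von Mises theorem via a new Laplace approximation bound. arXiv:2308.06899.

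\bibitem[Kosmidis and Firth(2021)]{kosmidis2021} Kosmidis, I., Firth, D., 2021. Jeffreys-prior penalty, finiteness and shrinkage in binomial-response generalized linear models. Biometrika 108, 71--82.

\bibitem[Meissl(1962)]{meissl1962} Meissl, P., 1962. Die innere Genauigkeit eines Punkthaufens. \"Osterr. Z. Vermessungswesen 50.

\bibitem[O'Donnell(2014)]{odonnell2014} O'Donnell, R., 2014. Analysis of Boolean Functions. Cambridge University Press.

\bibitem[Portnoy(1988)]{portnoy1988} Portnoy, S., 1988. Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. Ann. Statist. 16, 356--366.

\bibitem[Rotar(1979)]{rotar1979} Rotar, V.I., 1979. Limit theorems for polylinear forms. J. Multivariate Anal. 9, 511--530.

\bibitem[Simons and Yao(1999)]{simons1999} Simons, G., Yao, Y.-C., 1999. Asymptotics when the number of parameters tends to infinity in the Bradley-Terry model for paired comparisons. Ann. Statist. 27, 1041--1060.

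\bibitem[Tikhomirov(1980)]{tikhomirov1980} Tikhomirov, A.N., 1980. On the convergence rate in the central limit theorem for weakly dependent random variables. Theory Probab. Appl. 25, 790--809.

\bibitem[Wu et al.(2022)]{wu2022} Wu, W., Junker, B.W., Niezink, N.M.D., 2022. Asymptotic comparison of identifying constraints for Bradley-Terry models. arXiv:2205.04341.

\bibitem[Yang and Ma(2026)]{yang2026} Yang, Y., Ma, C., 2026. Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030.

\end{thebibliography}

\end{document}
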